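# Approximating Optimal Refueling Tours under Arbitrary Fuel Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest way for a vehicle of tank capacity $U$ to visit $n$ customers and return with its initial fuel level, when every station sets its own price. For networks with symmetric integer fuel consumption, we give a polynomial-time algorithm with approximation ratio $O(\min\{\log n,(\log\log U)^5\})$, whatever the prices and the locations of the stations. If the tank may be enlarged by a factor $1+\varepsilon$, the ratio becomes $O((\log\log(4/\varepsilon))^5)$. In directed networks, a ratio $\log^{2-\delta}n$ is impossible for every fixed $\delta>0$, even with equal prices, unless NP has randomized quasi-polynomial-time algorithms.

## 1 Introduction

A refueling tour is a closed walk through a given set of customers, together with fuel purchases that keep the fuel level between a lower limit $L$ and an upper limit $U$. Its cost is the money spent on fuel. Trips with a single destination can be optimized in polynomial time. Khuller et al. [10] do so by dynamic programming, and Lin [12] by shortest paths in a graph of transitions between empty and full tanks; see [5, 14] for later algorithms. The tour problem contains the traveling salesman problem and is much less well understood. For symmetric networks with equal prices, in which every customer is within distance $\alpha(U-L)/2$ of a station, Khuller et al. [10] obtain the ratio $\frac{3(1+\alpha)}{2(1-\alpha)}$. Unequal prices multiply this by the quotient $\kappa$ of the highest and the lowest price, so the guarantee is unbounded in both $\alpha$ and $\kappa$. With one station, the problem is distance-constrained vehicle routing up to a constant factor. For that case and $n$ customers, Nagarajan and Ravi [13] obtain the ratio $O(\log\min\{n,U\})$, or $O(\log(1/\varepsilon))$ with a tank enlarged by a factor $1+\varepsilon$, and Friggstad and Swamy [7] obtain $O(\log U/\log\log U)$. For directed networks with equal prices, Sundar and Rathinam [16] give a ratio that depends on $n$, on $\alpha$ and on the degree of asymmetry. We know of no published polynomial-time algorithm with a polylogarithmic ratio for arbitrary prices.

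In this paper, we remove the dependence on prices and station locations. For symmetric networks with integer data and no limit on the number of stops, we find in polynomial time (i) a tour within a factor $O(\min\{\log n,(\log\log U)^5\})$ of the optimum, and (ii) a tour for a tank enlarged by a factor $1+\varepsilon$ that is within a factor $O((\log\log(4/\varepsilon))^5)$ of the optimum for the original tank (Theorem 3). We then show that symmetry is needed for (i). Unless NP has randomized quasi-polynomial-time algorithms, directed networks admit no ratio $\log^{2-\delta}n$, even with equal prices and $U\le n$ (Theorem 4).

Our starting point is a symmetry in Lin's transition costs [12, Corollary 1]. In a symmetric network, the empty-to-empty transition from $u$ to $v$ costs the same as the full-to-full transition from $v$ to $u$. The underlying time reversal, which also appears in [6], fixes the states with a half-full tank. We use these states to replace any tour by a tree and a family of out-and-back trips, at a constant-factor loss. The trips have widely different costs and ranges, and the main work is to round a fractional cover by such trips. We borrow range scales from [13], the rounding of paths of bounded regret from [7], filtering from [11], moats from [8] and parent-edge charges from [2]. The lower bound adapts the recursive construction of Halperin and Krauthgamer [9].

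## 2 The Optimal Refueling Tour Problem

**Definition 1. (Tour instances).** As in [12], a vehicle-network instance $\langle L,U,V,A,X,P\rangle$ consists of fuel limits $L<U$, a directed graph $(V,A)$, a fuel consumption $X$ on the arcs, and a unit price $P(v)$ at each vertex. A vertex is a *station* if $P(v)<\infty$. A *tour instance* also specifies a depot $s$, an initial level $l\in[L,U]$ and a set $T\subseteq V$ of $n$ *customers*. All finite numbers are nonnegative integers written in binary. We write $d(u,v)$ for the shortest distance under $X$. The instance is *symmetric* if $d(u,v)=d(v,u)$ for all $u,v$.

**Definition 2. (States and policies).** A *state* $(v,y)$ is a vertex together with a permitted fuel level. A *policy* $\pi$ is a sequence of states in which each step is one of the following:

- a *drive* from $(u,y)$ to $(v,y-d(u,v))$, at no cost;
- a *purchase* from $(v,y)$ to $(v,y+f)$ at a station $v$, with $f>0$, at cost $fP(v)$;
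- a *discard* from $(v,y)$ to $(v,y-f)$, with $f>0$, at no cost.

The total cost is $Cost(\pi)$. The policy *visits* the vertices of its states, and is *closed* if its first and last states coincide. We write $\mathrm{dist}(\cdot,\cdot)$ for the least cost of a policy from one state to another.

**Definition 3. (The optimal refueling tour problem).** A *tour* is a closed policy at $(s,l)$ that visits every customer. The task is to find a tour of the minimum cost $OPT$.

**Remark:** Discards are only a convenience. If we omit them, and at each purchase buy only what is needed to reach the planned level, then no level falls and the cost does not rise. Thus tours correspond to the $[l,l]$ refueling policies of [12] from $s$ to $s$ that pass through $T$. Logarithms are to base 2, and we assume $n\ge2$ and $U\ge4$.

The algorithm uses three known results.

**Fact 1. (Optimal policies [10, 12]).** In any vehicle-network instance, a cheapest policy between two states with integer levels can be found in polynomial time, and it can be chosen with integer levels throughout.

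Applying this to a fixed walk shows that $OPT$ is an integer. Applying it to two copies of the network, joined by an arc of zero consumption at $v$, gives a cheapest policy that is required to visit $v$.

**Fact 2. (Orienteering [4]; see also [7, Sect. 2]).** Given a metric with nonnegative rewards on its points, a starting point and a length bound, one can find in polynomial time a path from that point within the bound that collects at least one third of the largest possible reward.

**Fact 3. (Paths of bounded regret [7, Theorem 3.2]).** In a metric with a root $o$, the *regret* of a path from $o$ is its length minus the distance from $o$ to its last point. Suppose we are given paths from $o$ of regret at most $\rho$, with nonnegative multiplicities of sum $k$, that cover every other point to an extent of at least 1. Then one can find in polynomial time at most $15k+1$ paths from $o$ of regret at most $\rho$ that cover all points.

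## 3 Combinatorial Properties of Refueling Tours

In Sections 3–5 the instance is symmetric, and we keep only the vertices at finite distance from $s$. The permitted levels form an interval of length $2R$, which is $[L,U]$ unless the tank has been enlarged. Doubling all fuel quantities makes $R$ an integer. We measure levels from the midpoint, so that they range over $[-R,R]$, and we call $(v,0)$ a *half state*.

**Lemma 1. (The mirror of a policy).** Reversing the order of the states of a policy and negating their levels gives a policy of the same cost.

*Proof.* A drive from $(u,y)$ to $(v,y-d(u,v))$ becomes a drive from $(v,d(u,v)-y)$ to $(u,-y)$. A purchase from $(v,y)$ to $(v,y+f)$ becomes a purchase from $(v,-y-f)$ to $(v,-y)$. In the same way, a discard remains a discard. ∎

**Definition 4. (Half-state distances, ranges and spokes).** Let $D(u,v)=\mathrm{dist}((u,0),(v,0))$. It satisfies the triangle inequality, and it is symmetric by Lemma 1. For an integer $i\ge0$, the *range* of a customer $c$ in *class* $i$ is

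$$h_i(c)=\tfrac12+\max\{y\in\{0,\dots,R\}:\ \mathrm{dist}((u,0),(c,y))\le2^i\text{ for some }u\in V\}.$$

A *spoke* of class $i$ is a nonempty sequence $Q=\langle c_1,\dots,c_k\rangle$ of distinct customers whose length $\ell(Q)=\sum_t d(c_t,c_{t+1})$ is at most $h_i(c_1)$. Its *weight* is $w(Q)=2^i$. It is a *$\theta$-spoke* if $h_i(c)\ge\theta$ for every $c\in Q$.

**Remark:** Lengths are integers, so the term $\frac12$ serves only to keep the ranges positive. Fact 1 and binary search compute $D$ and $h_i$.

**Lemma 2. (Properties of spokes).**

1. We have $\frac12\le h_i(c)\le h_{i+1}(c)\le R+\frac12$ and $|h_i(c)-h_i(c')|\le d(c,c')$.
2. Every nonempty subsequence of a spoke is a spoke of the same class.
3. If $c,c'$ lie on a spoke $Q$, then $D(c,c')\le2w(Q)$, and some closed policy at $(c,0)$ of cost at most $4w(Q)$ visits all of $Q$.
4. A set of customers with $h_i\ge\sigma$ that lie on a walk of length $\ell$ can be partitioned into at most $1+\ell/\sigma$ spokes of class $i$.

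*Proof.* From $(c,y)$ with $y\ge d(c,c')$, the vehicle can drive to $(c',y-d(c,c'))$. This proves the last inequality of (1), and the others are immediate. For (2), deleting the first customer $c_1$ shortens a spoke by $d(c_1,c_2)$ and lowers the range of its first customer by at most that amount. Deleting any other customer does not lengthen it.

For (3), some half state $(u,0)$ leads to $(c_1,\ell(Q))$ at cost at most $w(Q)$. Driving along $Q$ then keeps the level nonnegative and ends in a half state. Hence $D(u,c)\le w(Q)$ for every $c\in Q$. This policy followed by its mirror is closed at $(u,0)$ and costs at most $2w(Q)$. Add a round trip from $(c,0)$ to $(u,0)$.

For (4), start a spoke at the first remaining customer, follow the walk for a distance of at most $\sigma$, and repeat. Consecutive starting points are more than $\sigma$ apart along the walk. ∎

**Theorem 1. (Decomposition into a tree and spokes).** Let $s^*$ be a station and let $\eta\in[0,R]$ be an integer. Let $\pi$ be a closed policy at $(s^*,0)$ that visits all customers and keeps its levels in $[-R+\eta,R-\eta]$. Then there are a family of $(\eta+\frac12)$-spokes that covers $T$, and a tree on $s^*$ and one customer of each spoke, such that the total weight of the spokes and the $D$-length of the tree are both

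$$O\big(Cost(\pi)+RP(s^*)+n\big).$$

Every spoke has weight at least $R\min_vP(v)$ and at most $\max\{1,\,16\,Cost(\pi)+8RP(s^*)\}$.

*Proof.* The *position* of a state of $\pi$ is the distance driven before it.

*Legs.* Consider the intervals of positions $[3kR,3(k+1)R)$ that $\pi$ traverses completely. In each of them at least $R$ units are bought. Hence the cheapest station $v$ at which fuel is bought in the interval has $RP(v)$ at most the money spent in the interval. At that stop, insert a passage through $(v,0)$ and back, using one purchase and one discard. This costs at most $RP(v)$.

The inserted half states cut the policy into *legs* of length less than $6R$. Give a leg of cost $C$ from $(u,0)$ to $(u',0)$ the budget $\omega=C+RP(u)+RP(u')$. The budgets sum to at most $4\,Cost(\pi)+2RP(s^*)$.

Fix a leg, and let $i\ge0$ be least with $2^i\ge2\omega$. Call a state *cheap* if it can be reached from a half state at cost at most $2C$. For every state $(v,y)$ of the leg, both $(v,y)$ and $(v,-y)$ can be reached from a half state at cost at most $C$. For the first we use a prefix of the leg, and for the second the mirror of a suffix.

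Suppose that $v$ is visited at position $x$ and that $(v,y)$ is cheap. Then the customers at positions in $[x,x+y]$, if there are any, form a spoke of class $i$. So do those in $[x-y,x]$, in reverse order. These intervals are empty if $y<0$.

*Four spokes cover a stretch of length $R$.* Divide the states of the leg greedily into at most six consecutive runs, each of length at most $R$. Let a run begin at position $a$ with level $y_a$, end at position $b$ with level $y_b$, and buy $f$ units in total. Its first state gives a spoke for $[a,a+y_a]$. The mirror of its last state gives a spoke for $[b+y_b,b]$.

Any remaining position $p\in[a,b]$ satisfies $a+y_a<p<b+y_b$. The sum of position and level grows only through purchases, so $f>0$ in this case. Let $(v,y)$, at position $x$, be a state of the run at the cheapest station where the run buys fuel. Then $fP(v)\le C$, so the states

$$(v,\min\{R,y+f\})\quad\text{and}\quad(v,\min\{R,f-y\})$$

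are cheap. Moreover, $b+y_b\le x+y+f$ and $x+y\le a+y_a+f$. Thus $p-x<y+f$ if $p\ge x$, and $x-p<f-y$ if $p\le x$. Since $|p-x|\le R$, one forward spoke and one backward spoke from $v$ cover all remaining positions. The customers of the leg are therefore covered by at most 24 spokes of class $i$, which we restrict to these customers.

*Ranges and the tree.* Let $(c,y)$ be a state of the leg at a customer. If $y\ge0$, buy $\eta$ units at $(u,0)$ and follow the leg with all levels raised by $\eta$. This reaches $(c,y+\eta)$ at cost at most $\omega$. If $y<0$, do the same with the mirror of the leg. In either case $h_i(c)\ge\eta+\frac12$.

Without the extra purchase, the same argument gives $D(u,c)\le C$ or $D(u',c)\le C$, and hence $D(u,c)\le2C$. Join the two ends of each leg, and join one customer of each of its spokes to $u$. This gives a connected graph of $D$-length at most $49C$ per leg. Doubling and shortcutting it gives the required tree. Finally, keep at most $n$ spokes that still cover $T$. Each has weight at most $\max\{1,4\omega\}$ and at least $2\omega$, which gives the bounds on the weights. ∎

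## 4 Rounding Fractional Covers by Spokes

A spoke of small weight may be expensive to reach from the rest of the tour. Section 5 deals with this by giving each customer a lowest permitted class. Here we round fractional covers under such restrictions.

We begin with a standard moat argument. For values $z$ on pairs of points, $z(\delta(W))$ denotes their sum over the pairs with exactly one point in $W$. Balls are closed.

**Lemma 3. (Spanning trees and cuts).** In a finite pseudometric $\Delta$, let $N$ be a set of points containing a root $o$. Let each $c\in N\setminus\{o\}$ have a radius $\rho_c\ge0$ with $\Delta(c,N\setminus\{c\})\ge4\rho_c$. Let $z\ge0$ satisfy $z(\delta(W))\ge1$ whenever $W$ avoids $o$ and contains the ball of radius $\rho_c$ about some such $c$. Then a minimum spanning tree of $N$ has length at most $4\sum_e\Delta_ez_e$.

*Proof.* For $t>0$, form the components of $N$ under the edges of length at most $t$. The tree length $\tau$ is the integral over $t$ of the number of components that avoid $o$. The *moat* of a component is the set of points within distance $t/2$ of it. The moats at time $t$ are disjoint.

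The moat of a component that avoids $o$ contains one of the balls, unless the component is a single point $c$ and $t<2\rho_c$. These exceptions contribute at most $\sum_c2\rho_c\le\tau/2$ to the integral, since the edge from $c$ to its parent in the tree has length at least $4\rho_c$. Hence $\tau/2\le\int\sum_Wz(\delta(W))\,dt$, where $W$ runs over the moats at time $t$.

Let $e=uv$, $a=\Delta(u,N)$ and $b=\Delta(v,N)$. The point $u$ is in no moat before time $2a$, and $v$ is in none before time $2b$. From time $a+b+\Delta_e$ on they share a moat. So the coefficient of $z_e$ in the integral is at most $2(a+b+\Delta_e)-2a-2b=2\Delta_e$. ∎

**Definition 5. (Ranks and fractional covers).** Fix $\theta>0$ and, for each customer $c$, a *rank* $r(c)$ with $h_{r(c)}(c)\ge\theta$. A spoke is *admissible* if its class is at least the rank of each of its customers. A *fractional cover* is a list of admissible spokes with multiplicities $x_Q>0$ such that $\sum_{Q\ni c}x_Q\ge1$ for all $c$. Its weight is $Z=\sum_Qw(Q)x_Q$. The *mass* of class $i$ at $c$ is the total multiplicity of the listed spokes of class $i$ that contain $c$. We write $m_i$ for the total multiplicity of class $i$, so that $Z=\sum_i2^im_i$.

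**Definition 6. (Scales and yields).** Let $\lambda\ge2$ be the least integer for which $\Lambda=2^\lambda$ satisfies $2^\Lambda>(R+\frac12)/\theta$. For the rest of this section, lengths and ranges are measured in units of $\theta$. For $i\ge r(c)$, the *scale* and the *yield* of class $i$ at $c$ are

$$j_i(c)=\lfloor\log h_i(c)\rfloor\in\{0,\dots,\Lambda-1\},\qquad e_i(c)=j_i(c)-i.$$

Class $i$ is *efficient* for $c$ if $e_i(c)\ge e_k(c)-2\lambda$ whenever $r(c)\le k\le i$.

Thus the yield is the logarithm of the range obtained per unit of weight, rounded down.

**Lemma 4. (Reduction to efficient classes).** Multiplying its weight by at most 4, we can transform a fractional cover into one in which the class of every spoke is efficient for all of its customers.

*Proof.* Take a listed spoke $Q$ of class $i$ and remove the customers for which $i$ is not efficient. For each removed $c$, choose $k\in[r(c),i]$ maximizing $e_k(c)$. This class is efficient for $c$. Group the removed customers by the triple $(j,j',k)=(j_i(c),j_k(c),k)$. We have $j'\le j$, and $k+j-j'<i-2\lambda$ because $i$ is not efficient.

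By Lemma 2(2), a group forms a sequence of length less than $2^{j+1}$. By Lemma 2(4), it splits into spokes of class $k$ of total weight at most $3\cdot2^{k+j-j'}$. For fixed $j$ and $j'$, the sum of these bounds over $k$ is at most $3\cdot2^i/\Lambda^2$. There are at most $\Lambda^2$ pairs $(j,j')$. Give every new spoke the multiplicity $x_Q$. ∎

In Lemmas 5–7 the cover has this property, and $Z$ denotes its weight. An efficient class $i$ satisfies $j_i(c)-i\ge-r(c)-2\lambda$. Since $2\lambda\le\Lambda$, it lies in $[r(c),r(c)+2\Lambda)$.

Call a class *active* for $c$ if its mass at $c$ is at least $1/(4\Lambda)$. The active classes have total mass at least $\frac12$. Let $b(c)$ be the lowest active class, and put $\bar e(c)=e_{b(c)}(c)$.

The yields along one spoke can take $\Lambda$ different values. The next lemma replaces them by $O(\lambda^2)$ thresholds. It rests on the observation that the ranges in much higher classes hardly change along a spoke.

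**Lemma 5. (Few thresholds per spoke).** We can assign to each listed spoke $Q$ a set $\Gamma(Q)$ of $O(\lambda^2)$ integers, and mark for each customer $O(\lambda^3)$ active classes as *exceptional*, with the following property. If $c\in Q$ and the class $i$ of $Q$ is active but not exceptional for $c$, then some $\gamma\in\Gamma(Q)$ satisfies

$$\bar e(c)-5\lambda\le\gamma\le e_i(c).$$

*Proof.* A *dyadic block* of size $2^p$ is a set $\{a2^p,\dots,(a+1)2^p-1\}$ with $a$ a nonnegative integer. Let $Q$ have class $i$ and last customer $c^*$. For $0\le p\le\lambda+1$, let $E_p$ be the maximum of $e_k(c^*)$ over the classes $k\ge i$ in the dyadic block of size $2^p$ that contains $i$. Put

$$\Gamma(Q)=\{E_p-2^t:\ 0\le p\le\lambda+1,\ 0\le t\le\lambda+2\}.$$

*The exceptional classes.* Fix $c$. For an active class $i$, put $u_i=e_i(c)-\bar e(c)+3\lambda$. Efficiency gives $u_i\ge\lambda$, and $i\ge b(c)$ gives $u_i<\Lambda+3\lambda$. Group the active classes by $\lfloor\log u_i\rfloor$. There are at most $\lambda+1$ groups.

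Let $G$ be a group and let $g=\max G$. Partition $\{0,\dots,g\}$ into as many dyadic blocks of size $2\Lambda$ as fit, followed by dyadic blocks of strictly decreasing size. Since $G$ lies among $2\Lambda$ consecutive integers, it meets at most $\lambda+3$ of these blocks. For each such block $B$, mark the classes of $G\cap B$ that exceed $\max(G\cap B)-2\lambda-2$. In total, $O(\lambda^3)$ classes are marked.

*The threshold.* Let $i\in G\cap B$ be unmarked, and let $Q\ni c$ have class $i$ and last customer $c^*$. Write $E=E_p$, where $2^p=|B|$. By Lemma 2(2), $d(c,c^*)\le h_i(c)$.

For every $k\ge i$ we therefore have $h_k(c^*)\le2h_k(c)$, and so $e_k(c^*)\le e_k(c)+1$. All classes in $B$ are at most $g$, and $g$ is efficient for $c$. Hence $E\le e_g(c)+2\lambda+1$. Also $e_g(c)-e_i(c)=u_g-u_i\le u_i-1$, because $g$ and $i$ are in the same group. Therefore

$$E-e_i(c)\le u_i+2\lambda<4\Lambda.\tag{1}$$

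Now take $k=\max(G\cap B)\ge i+2\lambda+2$. As $k$ is efficient, $j_k(c)\ge j_i(c)+2$. So $h_k(c)\ge2h_i(c)$, and hence $h_k(c^*)\ge h_k(c)/2$. This gives

$$E\ge e_k(c)-1\ge\bar e(c)-2\lambda-1.\tag{2}$$

Let $t\ge0$ be least such that $\gamma=E-2^t\le e_i(c)$. By (1), $t\le\lambda+2$, so $\gamma\in\Gamma(Q)$. If $t=0$, then (2) gives $\gamma\ge\bar e(c)-5\lambda$. If $t>0$, then $2^t<2(E-e_i(c))$, and (1) gives

$$\gamma>e_i(c)-(E-e_i(c))\ge e_i(c)-u_i-2\lambda=\bar e(c)-5\lambda.\qquad∎$$

Call a customer *concentrated* if its exceptional classes have total mass at least $\frac14$, and *spread* otherwise. At a spread customer, the active classes that are not exceptional have total mass at least $\frac14$.

**Lemma 6. (Covering the concentrated customers).** The concentrated customers can be covered in polynomial time by admissible spokes of total weight $O(\lambda^5Z)$.

*Proof.* There is a $\mu=\Omega(\lambda^{-3})$ such that every concentrated customer can be assigned to a class that has mass at least $\mu$ at it. Fix a class $i$, let $Y$ be the set of customers assigned to it, and write $h=h_i$. It suffices to partition $Y$ into $O(\lambda^2m_i/\mu)$ spokes of class $i$.

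Add a root $o$ at distance $M-h(c)$ from each customer $c$. For large $M$, Lemma 2(1) shows that the triangle inequality is preserved. The path from $o$ through $Q=\langle c_1,\dots,c_k\rangle$ has regret

$$\mathrm{reg}(Q)=\ell(Q)-h(c_1)+h(c_k)=\sum_t\big(d(c_t,c_{t+1})-h(c_t)+h(c_{t+1})\big).$$

The summands are nonnegative and obey the triangle inequality, so deleting customers does not increase the regret. The sequence $Q$ is a spoke exactly when $\mathrm{reg}(Q)\le h(c_k)$. In that case $h(c_k)\le h(c)+d(c,c_k)\le2h(c)$ for every $c\in Q$. So a listed spoke has regret less than $4\cdot2^{q(Q)}$, where $q(Q)=\min_{c\in Q}j_i(c)$.

For $c\in Q$, take the largest $p\le\lambda$ such that the interval $[q(Q),j_i(c)]$ contains a multiple of $2^p$. This multiple is unique, so it equals

$$\nu(Q,c)=2^p\lceil q(Q)/2^p\rceil=2^p\lfloor j_i(c)/2^p\rfloor.$$

Thus $\nu(Q,c)$ takes at most $\lambda+1$ values for fixed $Q$, and at most $\lambda+1$ values for fixed $c$. Put each $c\in Y$ into one set $Y_\nu$, chosen so that the spokes $Q\ni c$ of class $i$ with $\nu(Q,c)=\nu$ have total multiplicity at least $\mu/(\lambda+1)$.

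For each $\nu$, restrict every listed $Q$ of class $i$ to the customers $c\in Y_\nu$ with $\nu(Q,c)=\nu$. A nonempty restriction has regret less than $4\cdot2^\nu$, so it splits greedily into at most four sequences of regret at most $2^\nu$. Give each the multiplicity $(\lambda+1)x_Q/\mu$. They cover $Y_\nu$ fractionally with some total multiplicity $k_\nu$, and

$$\sum_\nu k_\nu\le4(\lambda+1)^2m_i/\mu.$$

If $Y_\nu$ is nonempty, then $k_\nu\ge1$, and Fact 3 covers $Y_\nu$ by at most $16k_\nu$ sequences of regret at most $2^\nu$. These are spokes, because $h\ge2^\nu$ on $Y_\nu$. ∎

**Lemma 7. (Covering the spread customers).** The spread customers can be covered in polynomial time by admissible spokes of total weight $O(\lambda^3Z)$.

*Proof.* We sample spokes, and attach the customers that they miss by detours along spanning trees.

*Trees and charges.* The *type* of $c$ is $(b,j)=(b(c),j_{b(c)}(c))$, so that $\bar e(c)=j-b$. Let $Y$ be the set of spread customers of one type. Add a root $o$ at distance $2^j$ from each of them, and truncate the other distances at $2^{j+1}$. Take a minimum spanning tree rooted at $o$, and let $a(c)$ be the length of the edge from $c$ to its parent. Minimality gives $a(c)\le2^j$, so the tree uses no truncated distance.

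A spoke of class $b$, restricted to $Y$ and joined to $o$, is a path of length at most $3\cdot2^j$. Since $b$ is active for all of $Y$, these paths with multiplicities $4\Lambda x_Q$ cross every cut to an extent of at least 1. Lemma 3 with zero radii gives $\sum_{c\in Y}a(c)\le48\Lambda2^jm_b$. Define the *charge* of $c$ as

$$\psi(c)=\Lambda^5\,2^{-\bar e(c)}a(c).$$

Summing over all types shows that the total charge is at most $48\Lambda^7Z$.

*Sampling.* Select each listed spoke independently with probability $\min\{1,28\lambda x_Q\}$. A spread customer is *hit* if it lies on a selected spoke whose class is active and not exceptional for it. Otherwise it is *missed*, which happens with probability at most $e^{-7\lambda}\le\Lambda^{-7}$. So the selected weight plus the charge of the missed customers has expectation at most $(28\lambda+48)Z$. The method of conditional expectations finds a selection that meets this bound.

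*Carriers.* For each selected $Q$ of class $i$ and each $\gamma\in\Gamma(Q)$, put $\sigma=2^{i+\gamma-1}$ and take the subsequence of customers with $e_i(c)\ge\gamma$. All of them have $h_i\ge2\sigma$. Split this subsequence into its longest suffix of length at most $\sigma$ and the remaining prefix. Each nonempty part is a spoke, and its length is at least $\sigma$ below the range of its first customer. We call these parts *carriers* with *spare length* $\sigma$.

The carriers have total weight $O(\lambda^3Z)$. By Lemma 5, every hit customer $c$ lies on a carrier with $i\ge b(c)$ and $\gamma\ge\bar e(c)-5\lambda$. Assign $c$ to one such carrier.

*Missed customers.* In the tree of type $(b,j)$, a *branch* is a connected component of missed customers together with the edge to its parent. A branch of total length $a$ has total charge $\psi=\Lambda^52^{b-j}a$, and a closed walk of length $2a$ traverses it.

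Suppose first that $a\ge2^{j-2}\Lambda^{-5}$. This includes every branch that hangs from $o$. Lemma 2(4) covers its customers by spokes of class $b$ of total weight at most $2^b(1+2a/2^j)\le6\psi$.

Any other branch hangs from a hit customer of type $(b,j)$. The carrier of that customer has spare length

$$\sigma=2^{i+\gamma-1}\ge2^{j-1}\Lambda^{-5}>2a.$$

For each carrier, pack the closed walks of its branches by first fit into bins of size $\sigma$. This takes at most $1+\sum4a/\sigma$ bins, where the sum is over those branches. For each bin, take a copy of the carrier, insert the walks as detours, and skip repeated customers. The result is a spoke of class $i$. It is admissible, because each inserted customer of type $(b,j)$ has rank at most $b\le i$.

Apart from one copy of each carrier, a branch accounts for weight $2^i\cdot4a/\sigma=8a2^{-\gamma}\le8\psi$. So the total weight is at most that of the carriers plus eight times the charge of the missed customers. ∎

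**Theorem 2. (Rounding a fractional cover).** From a fractional cover of weight $Z$, we can compute in polynomial time a cover of $T$ by admissible spokes of total weight $O(\min\{\log n,\lambda^5\})\,Z$.

*Proof.* The greedy set cover algorithm on the listed spokes gives weight at most $(1+\ln n)Z$. Lemmas 4, 6 and 7 give weight $O(\lambda^5Z)$. ∎

## 5 Solving the Optimal Refueling Tour Problem Approximately

We choose the tree and the spokes of Theorem 1 together, by linear programming.

**Definition 7. (The spoke program).** Fix $\theta$, a largest class $i_{\max}$, and a station $s^*$ at finite $D$-distance from all customers. We treat $s^*$ as a point distinct from the customers. Let $B_i(c)$ be the ball of $D$-radius $2^{i+1}$ about $c$ in $T\cup\{s^*\}$. The *spoke program* has a variable $x_Q\ge0$ for each $\theta$-spoke of class at most $i_{\max}$, and a variable $z_e\ge0$ for each pair $e$ in $T\cup\{s^*\}$. It minimizes $\sum_Qw(Q)x_Q+\sum_eD_ez_e$ subject to

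$$\sum_{Q\ni c}x_Q\ge1\qquad(c\in T),\tag{3}$$

$$z(\delta(W))+\sum_{Q\ni c,\ w(Q)>2^i}x_Q\ge1\qquad(c\in T,\ 0\le i\le i_{\max},\ B_i(c)\subseteq W\subseteq T).\tag{4}$$

**Remark:** A cover by such spokes, with a tree on $s^*$ and one customer of each spoke, is a feasible solution. Indeed, if $c$ lies on a spoke of class at most $i$, then Lemma 2(3) puts a vertex of the tree in $B_i(c)$, and the tree leaves $W$. The program is feasible exactly when $h_{i_{\max}}\ge\theta$ at every customer.

**Lemma 8. (Solving the spoke program).** If the spoke program is feasible, a solution of value at most six times the optimum can be found in time polynomial in the input size and $i_{\max}$.

*Proof.* We use approximate separation, as in [3, 7]. For each pair $(c,i)$ with $s^*\notin B_i(c)$, introduce a flow from $B_i(c)$ to $s^*$ under the capacities $z$, and replace $z(\delta(W))$ in (4) by the value of this flow. The program now has polynomially many rows.

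The dual constraint of a spoke $Q$ of class $i$ says that the customers of $Q$ have total reward at most $2^i$. The rewards are nonnegative and depend only on the dual point and on $i$. For each class and each first customer, apply Fact 2 to the customers with $h_i\ge\theta$. Either we find a violated constraint, or all spoke constraints hold up to a factor 3. We check the other dual constraints directly. All primal costs are nonnegative, so a point that passes these tests becomes dual feasible when divided by 3.

For $\tau=1,2,4,\dots$, run the ellipsoid method with these tests to look for a dual point of value at least $\tau$. The optimum is at least 1, so the first run succeeds. At the first failure, the preceding success shows that the optimum is at least $\tau/6$. By duality, the polynomially many spokes generated in the failed run support a primal solution of value less than $\tau$, which we compute. ∎

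**Lemma 9. (From the spoke program to a closed policy).** From a solution $(x,z)$ of value $\Phi$, we can compute in polynomial time a closed policy at $(s^*,0)$ that visits all customers and costs $O(\min\{\log n,\lambda^5\})\,\Phi$.

*Proof.* Let $r(c)$ be the least $i\ge0$ such that the classes above $i$ have total mass at most $\frac12$ at $c$. The classes from $r(c)$ upward then have total mass greater than $\frac12$. In particular, class $r(c)$ has positive mass at $c$, so $h_{r(c)}(c)\ge\theta$. Delete from each spoke the customers whose rank exceeds its class, and double the multiplicities. This gives a fractional cover of weight at most $2\Phi$, which we round by Theorem 2.

Put $\rho_c=2^{r(c)+1}$. Start with $N=\{s^*\}$, scan the customers in order of nondecreasing rank, and add $c$ to $N$ whenever $D(c,N)>4\rho_c$. By (4) with $i=r(c)$, the set $N$ and the values $2z$ satisfy the hypotheses of Lemma 3. So $N$ has a spanning tree of $D$-length at most $8\Phi$. Traversing each tree edge in both directions gives a closed policy of cost at most $16\Phi$ through the half states of all points of $N$.

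Let $Q$ be a spoke of the rounded cover and let $c\in Q$. Admissibility gives $D(c,N)\le4\rho_c\le8w(Q)$. Insert a round trip from the nearest point of $N$ to $(c,0)$, together with the closed policy of Lemma 2(3). This visits all of $Q$ at an additional cost of at most $20w(Q)$. ∎

**Algorithm 1.** Refueling tours in symmetric networks.

**Input:** a symmetric tour instance with $R_0=(U-L)/2$ an integer, an integer $\eta\in[0,R_0]$, and a threshold $\theta$.

**Output:** a tour that respects the limits $L$ and $U+2\eta$.

**Steps:**

1. Under the original limits, compute for each vertex $v$ a cheapest closed policy $\pi_v$ at the initial state that visits $v$. If some customer has none, report that there is no tour. If $Cost(\pi_c)=0$ for all $c\in T$, return the concatenation of these policies.
2. Multiply all prices by $n$. Put $i_{\max}=6+\lceil\log\sum_{c\in T}Cost(\pi_c)\rceil$ and $R=R_0+\eta$.
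3. For each station $s^*$ for which $\pi_{s^*}$ exists, form up to two candidates.
   - (a) Double a minimum spanning tree of $T\cup\{s^*\}$ under $d$. If the resulting closed walk has length at most $2R_0$, insert it into $\pi_{s^*}$ at $s^*$. Buy the missing fuel before the walk, and restore the previous level after it.
   - (b) Under the limits $L$ and $U+2\eta$, if the spoke program is defined and feasible, apply Lemmas 8 and 9. Insert the resulting policy into $\pi_{s^*}$, moving to $(s^*,0)$ and back by a purchase and a discard.
4. Return the cheapest candidate.

**Theorem 3. (Approximation under arbitrary prices).** For every symmetric tour instance that has a tour, we can compute in polynomial time

1. a tour of cost $O(\min\{\log n,(\log\log U)^5\})\cdot OPT$;
2. for any given rational $\varepsilon\in(0,1]$, a tour with upper limit $U+\varepsilon(U-L)$ of cost $O((\log\log(4/\varepsilon))^5)\cdot OPT$, where $OPT$ refers to the original limits.

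*Proof.* Run Algorithm 1 with $\theta=\eta+\frac12$, where $\eta=0$ for (1) and $\eta=\lfloor\varepsilon R_0\rfloor$ for (2). The quotient $(R+\frac12)/\theta$ is $2R_0+1$ in the first case and at most $1+2/\varepsilon$ in the second. So $\lambda$ is $O(\log\log U)$ or $O(\log\log(4/\varepsilon))$, respectively. The running time is polynomial, because $i_{\max}$ and $\Lambda$ are polynomial in the input size.

If Step 1 does not return, then $OPT$ is a positive integer. After Step 2 we therefore have $n\le OPT\le\sum_cCost(\pi_c)$. Let an optimal tour drive a distance $\ell$, and let $s^*$ be the cheapest station at which it buys fuel. The tour is closed, so it buys at least $\ell$ units. Thus $\ell P(s^*)\le OPT$. Also $Cost(\pi_{s^*})\le OPT$.

If $\ell\le R_0$, the walk in Step 3(a) has length at most $2\ell\le2R_0$, and that candidate costs at most $3\,OPT$.

If $\ell>R_0$, then $RP(s^*)\le2\,OPT$. Rotate the optimal tour so that it begins at $s^*$, shift its levels into $[-R_0,R_0]$, and connect it to $(s^*,0)$. This gives a closed policy of cost at most $3\,OPT$ to which Theorem 1 applies. The resulting spokes have weight at most $64\,OPT\le2^{i_{\max}}$ each. Hence the spoke program has optimum $O(OPT)$. By Lemmas 8 and 9, the candidate in Step 3(b) costs at most

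$$Cost(\pi_{s^*})+RP(s^*)+O(\min\{\log n,\lambda^5\})\,OPT.\qquad∎$$

The same algorithm also improves the dependence on the parameters of [10].

**Corollary 1. (Bounded price quotients).** In a symmetric instance that has a tour, let all station prices be positive and within a factor $\kappa$ of one another. The following ratios can be achieved in polynomial time without enlarging the tank:

1. $O((\log\log4\kappa)^5)$, if every customer is a station;
2. $O(\kappa(\log\log\frac4{1-\alpha})^5)$, if every customer is within distance $\alpha(U-L)/2$ of a station, where $\alpha<1$.

*Proof.* Take $\eta=0$. The spokes of Theorem 1 have weight at least $R\min_vP(v)$. In case (1), this pays for $\lfloor R/\kappa\rfloor$ units at any customer, so they are $\theta$-spokes for $\theta=R/(2\kappa)$. In case (2), raise their classes and $i_{\max}$ by $\lceil\log\kappa\rceil$. Each weight then pays for $R$ units at any station, so they become $\theta$-spokes for $\theta=(1-\alpha)R$. Repeat the proof of Theorem 3 with these thresholds. ∎

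## 6 Refueling Tours in Directed Networks

Optimal policies between two vertices do not require symmetry, but the guarantee of Theorem 3(1) does. The recursive use of label cover and the random customers below follow the group Steiner construction of [9]. The additional difficulty is that a vehicle may enter a customer from one place and leave toward another. We use the tank to allow such jumps only backward in a common time scale, and a cyclic layout to make each of them long.

**Fact 4. (Label cover [1, 15]).** For $0<\xi<\frac12$, a 3-CNF formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\xi))}$ into a regular bipartite graph, a label set $\Sigma=\{0,\dots,\sigma-1\}$, and maps $\phi_e:\Sigma\to\Sigma$ on the edges, with the following property. Say that a labeling satisfies $e=(a,b)$ if $\phi_e$ sends the label of $a$ to the label of $b$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\xi$ of them.

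**Definition 8. (The network of a formula).** Fix an integer $H\ge1$, put $K=2(H+6)^2$, and apply Fact 4 with $\xi=K^{-5}$.

*Slots.* Take two disjoint copies of the graph and number their vertices alternately from 0, so that the numbers of adjacent vertices differ by at least 2. Let $G$ consist of $2\sigma$ disjoint copies of the result, and let $m$ be its number of vertices. The guarantees of Fact 4 also hold for $G$. To the $k$th copy of vertex $u$, paired with the label $y$, assign the *slot*

$$2\sigma u+((k+2y)\bmod2\sigma)\in\{0,\dots,m-1\}.$$

This assignment has two properties.

- (S1) A labeling that agrees on all copies uses every slot exactly once.
- (S2) Two distinct vertex-label pairs whose vertices lie on a common edge have slots that differ by at least 2.

*Blocks.* Take the complete tree of depth $H$ in which the children of each inner node are indexed by the $m\sigma$ vertex-label pairs. Put $n=4(m\sigma)^H3^{25H}$, $L=l=0$ and $U=m^H+1$. Each node at depth $i$ has a *block*, which is a subnetwork with an entrance, an exit and a time interval of length $m^{H-i}$. The root has the interval $[0,m^H]$.

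The block of an inner node has junctions $J_0,\dots,J_m$, equally spaced in time, from its entrance $J_0$ to its exit $J_m$. It contains the blocks of its children, and a child in slot $p$ has entrance $J_p$ and exit $J_{p+1}$. The block of a leaf is a directed path of $n$ arcs, each of which consumes $U$ and advances the time by $1/n$. The first inner vertex of this path is the *port* of the leaf. The depot is the entrance of the root block, and an arc of consumption $U$ leads to it from the exit. All these vertices have price 1.

*Customers.* There are $n$ customers, none of them a station, generated independently as follows. The root is *alive*. Every alive inner node independently draws a uniformly random edge $e=(a,b)$ of $G$ and a fair bit for each label. Its child $(a,y)$ is alive if the bit of $\phi_e(y)$ is 0. Its child $(b,y)$ is alive if the bit of $y$ is 1. No other child is alive.

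For each alive leaf, with interval $[t-1,t]$, add an arc of consumption $U-t$ from its port to the customer and an arc of consumption $t$ back. A passage from a port through a customer to a port is a *jump*. The tank permits a jump exactly when it does not advance the time.

**Lemma 10. (Tours and subtrees).** If the formula is satisfiable, there is a tour of cost at most $3Unm^H$. For any formula, a tour of cost at most $\frac13H^2Unm^H$ yields a rooted subtree that has at most $H^2m^i$ nodes at each depth $i$ and contains an alive leaf of every customer.

*Proof.* Take a labeling that satisfies all edges and agrees on all copies. By (S1), the leaves reached by following this labeling at every depth form a path of $nm^H$ arcs through the root block. Each alive inner node has exactly one alive child that agrees with the labeling. So every customer has an alive leaf on this path, and can be visited from its port at cost $U$. The total cost is at most $U(nm^H+1+n)\le3Unm^H$.

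Now take a tour of cost at most $\frac13H^2Unm^H$. It advances the time by at most $\frac13H^2m^H$ in total and, being closed, loses the same amount. The *interior* of a block consists of its vertices other than its entrance and exit. Let $S$ be the set of nodes whose block has its interior visited. Then $S$ is a rooted subtree that contains an alive leaf of every customer.

For each node of $S$ at depth $i$, choose one maximal stay in the interior of its block, counting a jump as one step. If the stay is entered from the entrance and left through the exit, it advances the time by at least $m^{H-i}$ on arcs of that block. There are at most $\frac13H^2m^i$ such stays.

Every other stay begins or ends with a jump between different blocks of depth $i$. Apply (S2) to the children of the lowest common ancestor of the two leaves. It shows that such a jump loses at least $m^{H-i}$ time. So there are at most $\frac13H^2m^i$ such jumps, and each accounts for at most two stays. ∎

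**Lemma 11. (Small subtrees miss a random customer).** Let the formula be unsatisfiable. Let $S$ be a rooted subtree whose set $S_i$ of nodes at depth $i$ has size at most $H^2m^i$ for every $i$. Then a random customer has no alive leaf in $S$ with probability at least $e^{-25H}$.

*Proof.* For $v\in S$, let $q(v)$ be the probability, given that $v$ is alive, that no leaf of $S$ in the subtree of $v$ is alive. Put

$$\chi(v)=\ln\frac2{1+q(v)}\in[0,1],\qquad\bar\chi(v)=\frac1m\sum_{u\in S\text{ child of }v}\chi(u).$$

If $q(v)>0$, then $\chi(v)=g(-\frac12\ln q(v))$, where $g(t)=t-\ln\cosh t$. For $t\ge0$ the function $g$ is increasing, concave and 1-Lipschitz. Also $g(0)=0$, and $g(t)\le t-t^2/3$ on $[0,1]$.

Call an inner node $v\in S$ *light* if it has at most $Km$ children in $S$. These children give each vertex of $G$ a list of labels. Call $e=(a,b)$ *matched* if $\phi_e$ sends some label in the list of $a$ into the list of $b$. At a light node, at most a fraction $1/K$ of the vertices have lists longer than $K^2$, and they meet at most a fraction $2/K$ of the edges. A random labeling from the lists satisfies each remaining matched edge with probability at least $K^{-4}$. So the fraction of matched edges is at most $\beta=2/K+K^4\xi=3/K<\frac12$.

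If $v$ draws an unmatched edge $e$, the children in $S$ that depend on any one bit are alive or dead together. For numbers $q_u\in[0,1]$ we have $(1+\prod q_u)/2\ge\prod((1+q_u)/2)$. So the conditional probability of missing $S$ is at least $\exp(-\chi_e)$, where $\chi_e$ is the sum of $\chi(u)$ over the children in $S$ at the two ends of $e$. By regularity, the mean of $\chi_e$ over all edges is $2\bar\chi(v)$. Jensen's inequality over the unmatched edges gives $q(v)\ge(1-\beta)\exp(-2\bar\chi(v)/(1-\beta))$. Hence every light node satisfies

$$-\tfrac12\ln q(v)\le\beta+(1+2\beta)\bar\chi(v).\tag{5}$$

Let $t_i=\sum_{v\in S_i}\chi(v)/(H^2m^i)\le1$. For $i<H$, at most $H^2m^i/K$ nodes of $S_i$ are not light, and they contribute at most $1/K$ to $t_i$. Applying (5) and the concavity of $g$ to the light nodes gives

$$t_i\le g\big(\beta+(1+2\beta)t_{i+1}\big)+\frac1K\le g(t_{i+1})+\frac{10}K=g(t_{i+1})+\frac5{(H+6)^2}.$$

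It follows by induction that $t_{H-j}\le6/(j+6)$, because

$$\frac6{j+6}-\frac{12}{(j+6)^2}+\frac5{(j+6)^2}\le\frac6{j+7}.$$

The root is light, since $H^2\le K$, and it has $\bar\chi=H^2t_1\le6H$. By (5), $-\ln q\le25H$ at the root. ∎

**Theorem 4. (Hardness in directed networks).** Fix $\delta\in(0,1)$. Unless NP has bounded-error randomized quasi-polynomial-time algorithms, no polynomial-time algorithm approximates the optimal refueling tour in directed networks within a factor $\log^{2-\delta}n$. This holds even if all stations have price 1 and $U\le n$.

*Proof.* The tree has at most $2(m\sigma)^H$ nodes. Suppose that the formula is unsatisfiable. By Lemma 11, the probability that some subtree with the stated size bounds contains an alive leaf of all $n$ customers is at most

$$2^{2(m\sigma)^H}\exp(-ne^{-25H})\le(4/e^4)^{(m\sigma)^H}<\tfrac1{10}.$$

By Lemma 10, with probability at least $\frac9{10}$ every tour then costs more than $\frac13H^2Unm^H$. A satisfiable formula always gives a tour of cost at most $3Unm^H$. So a ratio of at most $H^2/9$ distinguishes the two cases.

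Choose a constant integer $a$ with $(1+2/a)(2-\delta)<2$, and put $H=\lceil\log\nu\rceil^a$. Then $\log n=O(H\log\nu\log H)=O(H^{1+2/a})$. Hence the network has quasi-polynomial size, and $\log^{2-\delta}n\le H^2/9$ for all large $\nu$. ∎
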